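\documentclass[11pt]{article}
\usepackage[margin=1.35in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{{\mathcal{X}}}
\newcommand{\cY}{{\mathcal{Y}}}
\newcommand{\cZ}{{\mathcal{Z}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{{\mathrm{op}}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convergence of Kernel Anchor Regression\\ via a Single Ridge Inequality}
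\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel anchor regression (KAR) estimates nonlinear causal effects by three ridge regressions, the last of which is trained on data produced by the first two. Shi and Xu derived its convergence rate from the five-term error analysis of kernel instrumental variable regression. In this work, we give a short, self-contained proof of their theorem. We subtract two normal equations to obtain one inequality, and apply it to each of the three regressions. The only probabilistic tools are the variance of a sample mean and Markov's inequality. The rates and tuning parameters are unchanged, and the smoothness assumptions on the first two regressions turn out to be unnecessary. The same argument gives these rates for the two-stage variant of KAR.
\end{abstract}

\section{Introduction}\label{sec:intro}
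Predicting the effect of an intervention from observational data is difficult when treatment and outcome share hidden causes. An instrumental variable can remove the resulting bias, but only if it reaches the outcome through the treatment alone. Anchor regression \citep{rothenhausler2021} works with exogenous variables that may violate this restriction, and interpolates between partialling out, ordinary least squares and instrumental variable regression.

Kernel methods carry these procedures over to nonlinear models. \citet{singh2019} introduced kernel instrumental variable regression (KIV), and \citet{shi2022,shi2023} introduced kernel anchor regression (KAR). The main theorem on KAR \citep[Theorem~1]{shi2022} bounds its excess risk. It shows that, given enough data for the preliminary regressions, KAR attains the rate of ordinary kernel ridge regression \citep{caponnetto2007}.

The only proof of this theorem that we know is the original one. It goes through eleven lemmas, seven of which are adapted without proof from \citet{singh2019}, whose analysis in turn builds on \citet{szabo2016} and \citet{caponnetto2007}. Written out in full, that argument first proves Hilbert--Schmidt convergence of the preliminary regressions. It then introduces a population ridge solution and an oracle estimator trained on exact data, and splits the error into five terms. These are controlled using Bernstein inequalities, bounds on inverses of random operators, and a separate bound on the norm of the oracle estimator. Finally it balances a rate expression with six terms.

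We replace all of this by one lemma, which we prove from scratch. Two observations make this possible. First, the difference of the empirical and population normal equations can be arranged so that only a deterministic operator is inverted. The error then reappears on the right-hand side with a vanishing coefficient, and no intermediate estimator is needed. Second, because the sample is split, the last regression needs only the \emph{excess risk} of the preliminary ones to be small. This is the quantity that the lemma bounds, so the same lemma serves all three stages and Hilbert--Schmidt convergence is never required.

Section~\ref{sec:background} reviews related analyses and fixes notation, and Section~\ref{sec:kar} recalls the estimators. The results are stated in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem is in Appendix~\ref{app:main}.

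\section{Background}\label{sec:background}

\subsection*{From Ridge Regression to Multi-stage Regression}
Our tools are classical. Measuring deviations after multiplication by $(T+\lambda)^{-1/2}$, where $T$ is the covariance operator, and bounding their variance by the effective dimension, is taken from \citet{caponnetto2007}; see also \citet{lin2017} and \citet{sutherland2017}. Working in the norm defined by $T+\lambda$ and absorbing a remainder that is small in this norm is a standard device for smoothing splines \citep{cox1990,gu2013}. Our contribution is to arrange these tools so that one short estimate handles sampling error, estimated inputs and estimated outputs in every stage.

Existing analyses of kernel ridge regression with estimated inputs typically compare the estimator with an oracle trained on the true inputs. This is the route of \citet{szabo2016} for distribution regression, and of \citet{fang2020}, who sharpen their rates by a second-order decomposition of inverse operators. For KIV, \citet{meunier2024} and \citet{baquet2026} prove rates in stronger norms under link conditions. They already use the $L^2$ error of the first stage, together with its error in a stronger norm and a first-stage source condition.

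Closest in spirit is the elementary analysis of one-stage ridge regression by \citet{mourtada2022}, based on exchangeability and operator convexity. It assumes exact data and a linear conditional mean, neither of which is available here. Its bias bound also saturates at order $\lambda$, whereas the KAR theorem needs $\lambda^c$ with $c>1$.

\subsection*{Kernel-based Methods}
All Hilbert spaces are real and separable. We write $\|\cdot\|$ for the norm of a vector and for the Hilbert--Schmidt (HS) norm of an operator, and $\|\cdot\|_\op$ for the operator norm. Thus $\|P\|_\op\le\|P\|$, and $\|PQ\|$ is at most both $\|P\|_\op\|Q\|$ and $\|P\|\|Q\|_\op$. A vector $v$ is identified with the operator $t\mapsto tv$ on $\R$, so that $v^*=\langle v,\cdot\rangle$.

The treatment $X$ and the anchor $Z$ have measurable feature maps $\psi$ and $\phi$ into reproducing kernel Hilbert spaces (RKHS) $\cH_\cX$ and $\cH_\cZ$. The outcome $Y$ lies in a Hilbert space $\cY$. The hypothesis space $\cH_\Omega$ is an RKHS of maps $H:\cH_\cX\to\cY$, with evaluation $H(u)=\Omega_u^*H$ for bounded operators $\Omega_u:\cY\to\cH_\Omega$ \citep{micchelli2005}. The basic example is the \emph{linear model}, in which $\cH_\Omega$ consists of the HS operators and $\Omega_uy=yu^*$. Our convergence proof does not use linearity.

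\section{Kernel Anchor Regression}\label{sec:kar}
We recall the construction of \citet{shi2022}. The data are i.i.d.\ copies of $(X,Y,Z)$, and the anchor parameter $\gamma\in[0,\infty)$ is fixed.

\subsection{Projection Stage}
Let $E_X^p:\cH_\cZ\to\cH_\cX$ and $E_Y^p:\cH_\cZ\to\cY$ minimize, respectively,
\begin{equation}\label{eq:proj}
\Ex\|\psi(X)-E\phi(Z)\|^2\qquad\text{and}\qquad \Ex\|Y-E\phi(Z)\|^2
\end{equation}
over HS operators $E$. Given samples $\mathbb S_1,\mathbb S_2$ of sizes $n_1,n_2$, their ridge estimates are
\begin{align*}
\wh E_X&=\argmin_E\ \frac1{n_1}\sum_{i\in\mathbb S_1}\|\psi(x_i)-E\phi(z_i)\|^2+\alpha_1\|E\|^2,\\
\wh E_Y&=\argmin_E\ \frac1{n_2}\sum_{j\in\mathbb S_2}\|y_j-E\phi(z_j)\|^2+\alpha_2\|E\|^2.
\end{align*}

\subsection{Regression Stage}
The transformed input and output are
\[
\psi_\gamma=\psi(X)+(\sqrt\gamma-1)E_X^p\phi(Z),\qquad
Y_\gamma=Y+(\sqrt\gamma-1)E_Y^p\phi(Z),
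\]
and the target $H^\gamma$ minimizes $\cE^\gamma(H)=\Ex\|Y_\gamma-H(\psi_\gamma)\|^2$. On a further sample $\mathbb S^m$ of size $m$, denote the values of these variables by $\psi_{\gamma,l}$ and $y_{\gamma,l}$. They are not observed. Substituting $\wh E_X,\wh E_Y$ for $E_X^p,E_Y^p$ gives observable versions $\wh\psi_{\gamma,l}$ and $\wh y_{\gamma,l}$, and the estimator is
\[
\wh H_\xi^{\gamma,m}=\argmin_{H\in\cH_\Omega}\ \frac1m\sum_{l=1}^m\|\wh y_{\gamma,l}-H(\wh\psi_{\gamma,l})\|^2+\xi\|H\|^2.
\]

\subsection{KAR Estimator}
\paragraph{Three-stage KAR} In the procedure called \textbf{KAR}, the samples $\mathbb S_1$, $\mathbb S_2$ and $\mathbb S^m$ are disjoint, hence independent.

\paragraph{Two-stage KAR} In the procedure called \textbf{KAR.2}, both projections use one sample of size $n$, disjoint from $\mathbb S^m$, and one parameter $\alpha_1=\alpha_2=\alpha$.

\section{Analysis of KAR Estimators}\label{sec:analysis}

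\subsection{Consistency}
We number the conditions as in \citet{shi2022}. Each is implied by its counterpart there.

\begin{condition}\label{cond:1}
The feature $\psi(X)$ is bounded, $\|\phi(Z)\|\le\kappa$, and the first risk in \eqref{eq:proj} has an HS minimizer $E_X^p$.
\end{condition}

\begin{condition}\label{cond:2}
The outcome $Y$ is bounded, and the second risk in \eqref{eq:proj} has an HS minimizer $E_Y^p$.
\end{condition}

\begin{condition}\label{cond:3}
Let $T=\Ex[\Omega_{\psi_\gamma}\Omega_{\psi_\gamma}^*]$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$.
\begin{itemize}
\item[(i)] The HS norm $\|\Omega_{\psi_\gamma}\|$ is bounded.
\item[(ii)] For some $L>0$ and $\iota\in(0,1]$, we have $\|\Omega_u-\Omega_{u'}\|_\op\le L\|u-u'\|^\iota$ for all true or estimated transformed inputs $u,u'$.
\item[(iii)] $H^\gamma$ belongs to $\cH_\Omega$ and minimizes $\cE^\gamma$ there.
\item[(iv)] $Y_\gamma$ is bounded.
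\item[(v)] $H^\gamma=T^{(c_\gamma-1)/2}G$ for some $c_\gamma\in(1,2]$ and $G\in\cH_\Omega$, and $\mu_k\le\beta k^{-b_\gamma}$ for some $b_\gamma\in(1,\infty]$ and $\beta>0$.
\end{itemize}
\end{condition}

As in \citet{caponnetto2007}, $b_\gamma=\infty$ means that $T$ has finite rank, and exponents involving $b_\gamma$ are then read as limits. In the linear model, (ii) holds with $L=\iota=1$.

\begin{condition}\label{cond:4}
For given $c_1,c_2\in(1,2]$, the sample sizes satisfy $n_2\ge n_1^{\frac{\iota(c_1-1)(c_2+1)}{(c_1+1)(c_2-1)}}$.
\end{condition}

\begin{remark}
With $T_1=\Ex[\phi(Z)\phi(Z)^*]$, \citet{shi2022} also assume the source conditions
\begin{equation}\label{eq:source}
(E_X^p)^*=T_1^{(c_1-1)/2}G_1,\qquad (E_Y^p)^*=T_1^{(c_2-1)/2}G_2,\qquad \|G_1\|,\|G_2\|<\infty,
\end{equation}
as well as a characteristic kernel on the treatment space and a lower bound on $\mu_k$. Theorem~\ref{thm:main} needs none of these. In it, $c_1$ and $c_2$ only set the tuning parameters and sample sizes.
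\end{remark}

\begin{theorem}[{\citealp[Theorem~1]{shi2022}}]\label{thm:main}
Assume Conditions~\ref{cond:1}--\ref{cond:4}, fix $d_1>0$, and run \textbf{KAR} with
\[
\alpha_1=n_1^{-\frac1{c_1+1}},\qquad \alpha_2=n_2^{-\frac1{c_2+1}},\qquad n_1\ge m^{\frac{d_1(c_1+1)}{\iota(c_1-1)}}.
\]
Then the following hold as $m\to\infty$.
\begin{itemize}
\item[(i)] For $d_1\le\frac{b_\gamma(c_\gamma+1)}{b_\gamma c_\gamma+1}$, the choice $\xi=m^{-\frac{d_1}{c_\gamma+1}}$ gives
\[
\cE^\gamma(\wh H_\xi^{\gamma,m})-\cE^\gamma(H^\gamma)=O_p\Big(m^{-\frac{d_1c_\gamma}{c_\gamma+1}}\Big).
\]
\item[(ii)] For $d_1>\frac{b_\gamma(c_\gamma+1)}{b_\gamma c_\gamma+1}$, the choice $\xi=m^{-\frac{b_\gamma}{b_\gamma c_\gamma+1}}$ gives
\[
\cE^\gamma(\wh H_\xi^{\gamma,m})-\cE^\gamma(H^\gamma)=O_p\Big(m^{-\frac{b_\gamma c_\gamma}{b_\gamma c_\gamma+1}}\Big).
\]
\end{itemize}
\end{theorem}

The original statement takes $n_1$ equal to its lower bound and $n_2=m^{d_2(c_2+1)/(\iota(c_2-1))}$, with $d_2>0$ subject to Condition~\ref{cond:4}. It is therefore a special case. Appendix~\ref{app:kar2} shows that the same proof covers \textbf{KAR.2}, and that much smaller projection samples suffice when \eqref{eq:source} does hold.

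\subsection{Causal effect and target KAR estimate}
For completeness we also record when the target is the causal effect. Take the linear model for $\cH_\Omega$, and suppose that
\begin{align*}
C&=B_{CZ}\phi(Z)+\epsilon_C,\\
\psi(X)&=B_{XZ}\phi(Z)+B_{XC}C+\epsilon_X,\\
Y&=B_{YZ}\phi(Z)+B_{YC}C+B_{YX}\psi(X)+\epsilon_Y.
\end{align*}
Here $C$ is a hidden confounder, the coefficients are bounded operators, and $B_{YX}\in\cH_\Omega$. The noises are centered, square integrable, and independent of one another and of $Z$. Put
\begin{align*}
M_X&=B_{XZ}+B_{XC}B_{CZ}, & \Sigma^{\parallel}&=M_YT_1M_X^*,\\
M_Y&=B_{YZ}+B_{YC}B_{CZ}, & \Sigma^{\perp}&=B_{YC}\Ex[\epsilon_C\epsilon_C^*]B_{XC}^*.
\end{align*}
We take $\gamma=\infty$ to mean the instrumental variable objective, that is, $\psi_\infty=E_X^p\phi(Z)$ and $Y_\infty=E_Y^p\phi(Z)$.

\begin{theorem}[{after \citealp[Theorem~2]{shi2022}}]\label{thm:causal}
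The operator $B_{YX}$ minimizes $\cE^\gamma$ in each of these cases:
(i) $B_{YC}=0$ and $\gamma=0$;
(ii) $M_Y=0$ and $\gamma=\infty$;
(iii) $B_{YC}=0$, $M_Y=0$ and $\gamma\ge0$;
(iv) $\Sigma^\parallel=-a\Sigma^\perp$ and $\gamma=1/a$ for some $a>0$.
It is the only minimizer if $\Ex[\psi_\gamma\psi_\gamma^*]$ is injective.
\end{theorem}

Centering and injectivity are implicit in the original proof, which inverts this covariance operator. Appendix~\ref{app:causal} is a condensed form of that computation.

\section{Conclusion}\label{sec:conclusion}
The convergence theorem for KAR follows from one inequality for ridge regression with inexact data, used once per regression. The proof shows that the projection stage matters only through its excess risk, which removes two smoothness assumptions and treats the three-stage and two-stage procedures alike. Like the original theorem, our results are rates in probability. Second moments do not give the logarithmic dependence on the confidence level found in the intermediate lemmas of \citet{shi2022}. Whether the sample sizes in Corollary~\ref{cor} can be reduced further is a question for future work.

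\clearpage
\appendix
\renewcommand\thelemma{A\arabic{lemma}}
\renewcommand\thecorollary{A\arabic{corollary}}

\section{Proofs and derivations}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
All three regressions have the following form. Let $F:\cV\to\cH$ and $V:\cK\to\cV$ be random operators between Hilbert spaces, with $\|F\|,\|V\|\le R$. Suppose that $H_0$ minimizes
\[
\cR(H)=\Ex\|V-F^*H\|^2
\]
over HS operators $H:\cK\to\cH$. Put $T=\Ex[FF^*]$ and $\cN(\lambda)=\Tr[(T+\lambda)^{-1}T]$. Let $(F_i,V_i)_{i\le n}$ be i.i.d.\ copies of $(F,V)$. We observe approximations $(\wh F_i,\wh V_i)$, about which no independence is assumed, and compute
\[
\wh H=\argmin_H\ \frac1n\sum_{i=1}^n\|\wh V_i-\wh F_i^*H\|^2+\lambda\|H\|^2.
\]
Below, the law of $(F,V)$ is fixed, while $n$, $\lambda\in(0,1]$ and $\delta\ge0$ vary along a deterministic sequence.

\begin{lemma}\label{lem}
Let $H_0=T^{(c-1)/2}G$ with $c\in[1,2]$ and $\|G\|<\infty$; for $c=1$ this always holds, with $G=H_0$. Put $\delta_i^2=\|\wh F_i-F_i\|_\op^2+\|\wh V_i-V_i\|^2$. If
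\[
\frac1n\sum_{i=1}^n\delta_i^2=O_p(\delta^2)\qquad\text{and}\qquad s^2:=\frac{\cN(\lambda)}n+\frac{\delta^2}\lambda=o(\lambda),
\]
then
\[
\cR(\wh H)-\cR(H_0)=\|T^{1/2}(\wh H-H_0)\|^2=O_p(s^2+\lambda^c).
\]
\end{lemma}

\begin{proof}
Write $g=\Ex[FV]$, $\wh T=\frac1n\sum_i\wh F_i\wh F_i^*$ and $\wh g=\frac1n\sum_i\wh F_i\wh V_i$. The normal equations are $TH_0=g$ and $(\wh T+\lambda)\wh H=\wh g$. The first gives the stated formula for the excess risk, on expanding the square. With $A=T+\lambda$, their difference reads
\begin{equation}\label{eq:identity}
A(\wh H-H_0)=(\wh g-g)-(\wh T-T)\wh H-\lambda H_0.
\end{equation}
Set
\[
e=\|A^{1/2}(\wh H-H_0)\|,\qquad \eta=\|A^{-1/2}(\wh g-g)\|+\|A^{-1/2}(\wh T-T)\|_\op.
\]
The excess risk is at most $e^2$, and $\|\wh H\|\le\|H_0\|+e/\sqrt\lambda$. Also $\lambda\|A^{-1/2}H_0\|\le\lambda^{c/2}\|G\|$, because $\lambda^{2-c}t^{c-1}\le t+\lambda$ for all $t\ge0$. Applying $A^{-1/2}$ to \eqref{eq:identity} therefore gives
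\begin{equation}\label{eq:key}
e\le\eta\Big(1+\|H_0\|+\frac e{\sqrt\lambda}\Big)+\lambda^{c/2}\|G\|.
\end{equation}
It suffices to show that $\eta=O_p(s)$. Indeed, then $\eta/\sqrt\lambda\le\frac12$ with probability tending to one, and on that event \eqref{eq:key} gives $e\le2\eta(1+\|H_0\|)+2\lambda^{c/2}\|G\|$.

Suppose first that the data are exact. Then $\wh g$ and $\wh T$ are sample means of $FW$, with $W=V$ and $W=F^*$ respectively. In both cases $\|W\|_\op\le R$, so independence gives
\[
\Ex\Big\|A^{-1/2}\Big(\frac1n\sum_{i}F_iW_i-\Ex[FW]\Big)\Big\|^2
\le\frac{\Ex\|A^{-1/2}FW\|^2}n
\le\frac{R^2\,\Ex\|A^{-1/2}F\|^2}n=\frac{R^2\cN(\lambda)}n.
\]
By Markov's inequality, $\eta=O_p(\sqrt{\cN(\lambda)/n})$ for exact data.

Passing to the approximate data changes $F_iV_i$ in HS norm, and $F_iF_i^*$ in operator norm, by at most $2R\delta_i+\delta_i^2$. By Cauchy--Schwarz, the average of these bounds is $O_p(\delta+\delta^2)$, which is $O_p(\delta)$ because $\delta=o(\lambda)$. Since $\|A^{-1/2}\|_\op\le\lambda^{-1/2}$, this changes $\eta$ by $O_p(\delta/\sqrt\lambda)$. Hence $\eta=O_p(s)$.
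\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Projection stage.} With $\Ex_Z$ the expectation over a fresh copy of $Z$, let
\[
r_X=\Ex_Z\|(\wh E_X-E_X^p)\phi(Z)\|^2=\|T_1^{1/2}(\wh E_X-E_X^p)^*\|^2,
\]
and define $r_Y$ likewise. Apply Lemma~\ref{lem} with $F=\phi(Z)$, $V=\psi(X)^*$, $H_0=(E_X^p)^*$, $\lambda=\alpha_1$, $c=1$ and $\delta=0$. As $\Tr T_1\le\kappa^2$, we have
\[
s^2\le\frac{\kappa^2}{n_1\alpha_1}=\kappa^2\alpha_1^{c_1}=o(\alpha_1),
\]
so $r_X=O_p(\alpha_1)$. Taking $V=Y^*$ gives $r_Y=O_p(\alpha_2)$ in the same way. Since $c_1,c_2\le2$, the bound on $n_1$ gives $\alpha_1\le\alpha_1^{c_1-1}\le m^{-d_1/\iota}$, and Condition~\ref{cond:4} gives $\alpha_2\le\alpha_2^{c_2-1}\le\alpha_1^{\iota(c_1-1)}\le m^{-d_1}$. Thus
\begin{equation}\label{eq:stage1}
r_X=O_p(m^{-d_1/\iota}),\qquad r_Y=O_p(m^{-d_1}).
\end{equation}

\emph{Regression stage.} Given the projection samples, the averages
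\[
D_X=\frac1m\sum_{l=1}^m\|\wh\psi_{\gamma,l}-\psi_{\gamma,l}\|^2,\qquad
D_Y=\frac1m\sum_{l=1}^m\|\wh y_{\gamma,l}-y_{\gamma,l}\|^2
\]
have means $(\sqrt\gamma-1)^2r_X$ and $(\sqrt\gamma-1)^2r_Y$, because $\mathbb S^m$ is independent of those samples. By Markov's inequality they inherit the rates in \eqref{eq:stage1}.\footnote{Explicitly, $\mathbb P(D_X>t^2a)\le\mathbb P(r_X>ta)+(\sqrt\gamma-1)^2/t$ for all $a,t>0$, and similarly for $D_Y$.}

Now apply Lemma~\ref{lem} with $F=\Omega_{\psi_\gamma}$, $V=Y_\gamma$, $H_0=H^\gamma$, $n=m$, $\lambda=\xi$ and $c=c_\gamma$. The approximate data are $(\Omega_{\wh\psi_{\gamma,l}},\wh y_{\gamma,l})$. Condition~\ref{cond:3}(ii) and the concavity of $t\mapsto t^\iota$ give
\[
\frac1m\sum_{l=1}^m\delta_l^2\le L^2D_X^\iota+D_Y=O_p(m^{-d_1}),
\]
so we may take $\delta^2=m^{-d_1}$. Writing $b=b_\gamma$, Condition~\ref{cond:3}(v) gives
\[
\cN(\xi)=\sum_{k\ge1}\frac{\mu_k}{\mu_k+\xi}\le\int_0^\infty\frac{\beta\,dt}{\beta+\xi t^b}=O(\xi^{-1/b}).
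\]
For $b=\infty$ the same bound holds, since $\cN(\xi)\le\operatorname{rank}T$. In both cases of the theorem,
\[
\xi=\max\big\{m^{-d_1/(c+1)},\ m^{-1/(c+1/b)}\big\}.
\]
Hence $m^{-d_1}\le\xi^{c+1}$ and $m^{-1}\le\xi^{c+1/b}$, so $s^2=O(\xi^c)$. This is $o(\xi)$ because $c>1$. The lemma gives $\cE^\gamma(\wh H_\xi^{\gamma,m})-\cE^\gamma(H^\gamma)=O_p(\xi^c)$, which is the rate claimed in (i) and in (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:causal}}\label{app:causal}
\begin{proof}
The noises are centered and independent of $Z$, so $E_X^p\phi(Z)=M_X\phi(Z)$ and $E_Y^p\phi(Z)=(M_Y+B_{YX}M_X)\phi(Z)$ almost surely. For finite $\gamma$, it follows that
\begin{align*}
\psi_\gamma&=\sqrt\gamma\,M_X\phi(Z)+B_{XC}\epsilon_C+\epsilon_X,\\
Y_\gamma-B_{YX}\psi_\gamma&=\sqrt\gamma\,M_Y\phi(Z)+B_{YC}\epsilon_C+\epsilon_Y.
\end{align*}
The minimizers of $\cE^\gamma$ are the solutions $H$ of the normal equation
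\[
(H-B_{YX})\,\Ex[\psi_\gamma\psi_\gamma^*]=\Ex[(Y_\gamma-B_{YX}\psi_\gamma)\psi_\gamma^*].
\]
The right-hand side equals $\Sigma^\perp+\gamma\Sigma^\parallel$ for finite $\gamma$, and $\Sigma^\parallel$ for $\gamma=\infty$. It vanishes in each of the four cases, which proves both assertions.
\end{proof}

\subsection{Convergence rate for KAR.2 and for smaller projection samples}\label{app:kar2}
\citet[Appendix~A.3]{shi2022} note that their analysis does not ensure the same rate for \textbf{KAR.2}, since one $\alpha$ cannot optimize both HS error bounds when $c_1\ne c_2$. The proof above does not use those bounds.

\begin{corollary}\label{cor}
Assume Conditions~\ref{cond:1}--\ref{cond:3}, and fix $d_1>0$ and $c_1,c_2\in(1,2]$. Conclusions (i) and (ii) of Theorem~\ref{thm:main} also hold in each of the following settings.
\begin{itemize}
\item[(a)] \textbf{KAR.2} is run with $\alpha=n^{-\frac1{c_1+1}}$ and $n\ge m^{\frac{d_1(c_1+1)}{\iota(c_1-1)}}$.
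\item[(b)] The source conditions \eqref{eq:source} hold, and \textbf{KAR} is run with $\alpha_1,\alpha_2$ as in Theorem~\ref{thm:main}, $n_1\ge m^{\frac{d_1(c_1+1)}{\iota c_1}}$ and $n_2\ge m^{\frac{d_1(c_2+1)}{c_2}}$.
\end{itemize}
\end{corollary}

\begin{proof}
The regression stage used only two facts about $(\wh E_X,\wh E_Y)$: that the pair is independent of $\mathbb S^m$, and that it satisfies \eqref{eq:stage1}. So it suffices to check \eqref{eq:stage1}. In (a), the projection-stage argument gives $r_X,r_Y=O_p(\alpha)$, and $\alpha\le m^{-d_1/\iota}\le m^{-d_1}$. In (b), apply Lemma~\ref{lem} with $c=c_1$ and $c=c_2$ in place of $c=1$. This gives $r_X=O_p(\alpha_1^{c_1})$ and $r_Y=O_p(\alpha_2^{c_2})$, where $\alpha_1^{c_1}\le m^{-d_1/\iota}$ and $\alpha_2^{c_2}\le m^{-d_1}$.
\end{proof}

Part (a) applies in particular to $n=n_1+n_2$, so \textbf{KAR.2} attains the rates of Theorem~\ref{thm:main} from the same amount of data. For $c_1=2$ and $\iota=1$, part (b) lowers the sufficient size of $n_1$ from $m^{3d_1}$ to $m^{3d_1/2}$.

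\end{document}
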